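# Counting the Inspection Regions Needed for a Per-Step Guarantee in Visual Search

Claude

*Autonomous unpublished manuscript*

***Abstract*—A target hidden in one of $M\times M$ segments is sought through noisy inspections. The greedy policy of Naghshvar and Javidi selects, from a fixed family of regions, one with the largest Extrinsic Jensen–Shannon (EJS) divergence. Its analysis rests on a guarantee that some region has divergence at least the capacity at every belief, and $2M^2$ threshold regions provide this. We ask how small a family can keep the guarantee, exactly or up to a factor $1-\Delta$.**

**For symmetric, size-independent noise, beliefs within $B\ge1$ nats of uniform, small $\Delta$, and $M\to\infty$, the answer is $B\Delta^{-3/4}$ regions, up to a factor $O(\ln(1/\Delta))$. The lower bound comes from a new plank theorem for set systems. We also show that $O(M^{3/2}\ln M)$ regions, asymptotically fewer than the number of segments, keep the exact guarantee at every belief. For size-independent noise $\Omega(M)$ regions are necessary, and this last gap is left open.**

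## I. Introduction

This paper studies the trade-off between complexity and performance in the visual search model of Naghshvar and Javidi [1]. Their policy $\pi_{EJS}$ examines every region of a family $\mathcal A$ in each step, so they measure its complexity by $|\mathcal A|$. Their cost bound follows from a per-step guarantee: at every belief, some region has EJS divergence at least the capacity. The smallest family for which they prove this consists of $2M^2$ thresholds.

To our knowledge, later work has not determined how many regions such a guarantee needs. Naghshvar, Javidi and Wigger [2] prove it for thresholds in feedback coding. Chiu and Javidi [3] obtain the optimal rate with order $M^4$ intervals, and a smaller rate with order $M^2$ dyadic intervals. The closest work in spirit is that of Dagan, Filmus, Gabizon and Moran [4], continued in [5]. They find small question sets for noiseless search under every prior, judged by the total number of questions asked.

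Suppose a fraction $\Delta$ of capacity may be lost. Standard tools leave a wide gap. Binary codes of relative distance $\frac12-O(\Delta)$ give families of size $O(\Delta^{-2}\ln M)$. The plank theorems of Bang [6] and Ball [7] give a lower bound of order $\Delta^{-1/2}$.

We show that the correct exponent is $3/4$ for symmetric, size-independent noise at high resolution and beliefs of bounded divergence from uniform. The lower bound keeps Bang's device of maximizing over signs, in a nonlinear form like that of Nazarov [8]. It adds an adaptively chosen scale for each region and a parity argument. The matching construction also extends to all beliefs and $\Delta=0$, where it uses $O(M^{3/2}\ln M)$ regions.

Section II states the problem, and Section III describes the families we use. Section IV-A gives the bounds, and Section IV-B relates them to the complexity of $\pi_{EJS}$. Section V lists what remains open. All proofs are in the Appendix.

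Notation: Logarithms are natural unless stated otherwise. $D(\cdot\|\cdot)$ is the Kullback–Leibler divergence, $u$ is the uniform distribution, and $[t]^+=\max\{t,0\}$. We write $\rho_{\max}=\max_i\rho_i$. The symbols $c$ and $K$ denote positive absolute constants.

## II. Problem Formulation

Let $\Omega$ be the set of $N=M^2$ segments, with $M\ge2$. Inspecting a region $a\subseteq\Omega$ of size $n$ returns a sample with density $f_n$ if the target is in $a$, and $\bar f_n$ otherwise. These densities may depend on $M$. A *belief* is a distribution $\rho$ on $\Omega$ with $\rho_{\max}<1$. If $q_i^a$ is the outcome density when the target is in segment $i$, then

$$EJS(\rho,a)=\sum_i\rho_i\,D\Big(q_i^a\,\Big\|\sum_{j\ne i}\frac{\rho_j}{1-\rho_i}\,q_j^a\Big).$$

Define

$$d_n(\alpha)=D(f_n\|\alpha f_n+(1-\alpha)\bar f_n),\qquad C_n=d_n(\tfrac12),\qquad D_n=d_n(0).$$

Our benchmark is $C=C_{\lfloor N/2\rfloor}$, whose limit as $M\to\infty$ is the constant $C_{\min}$ of [1]. The noise is *size-independent* if $f_n$ and $\bar f_n$ depend on neither $n$ nor $M$.

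**Definition 1.** A family $\mathcal A$ is *$(B,\Delta)$-sufficient* if every belief with $D(\rho\|u)\le B$ has a region $a\in\mathcal A$ with

$$EJS(\rho,a)\ge(1-\Delta)C.$$

The least size of such a family is $m(M,B,\Delta)$.

**Remark 1.** The quantity $D(\rho\|u)=\ln N-H(\rho)$ measures how much is already known about the target. The choice $B=\infty$ admits every belief. Thus [1] shows that $m(M,\infty,0)\le2M^2$.

Let $\chi_a(i)=1$ for $i\in a$ and $\chi_a(i)=-1$ otherwise. The *imbalance* of $a$ is

$$\beta_a=\sum_i\rho_i\chi_a(i)=2\rho(a)-1.$$

## III. Families of Regions

### A. Scans

**Definition 2.** Let $s\ge4$ be even, and put $r=s^2$. The *scan* of a labeling $\ell:\Omega\to\{1,\dots,r\}$ consists of the $2s+1$ regions

$$\{i:\ell(i)\le k\},\qquad |k-r/2|\le s.$$

The scan *fails* at $\rho$ if all its regions have $|\beta_a|>4/r$.

A scan keeps only the thresholds near the middle of an ordering. To make it fail, a belief must push the median out of a window of relative width about $1/s$, or overload one label. Either costs order $1/r$ nats. Order $Br$ independent scans therefore cannot all fail, and together they contain order $Br^{3/2}$ regions. The capacity loss is of order $r^{-2}$, which explains the exponent $3/4$.

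### B. Hashed Intervals

Beliefs with a heavy segment are handled separately.

**Definition 3.** The *hashed intervals* of a labeling $\ell:\Omega\to\mathbb Z_q$ are the preimages of the cyclic intervals of $\mathbb Z_q$. There are at most $q^2$ nonempty ones.

## IV. Main Results

The first two assumptions are those of [1]. The third replaces the moment condition used there.

**Assumption 1.** *For each $n$ there is $b$ such that $f_n(z)=\bar f_n(b-z)$ for all $z$.*

**Assumption 2.** *For each $\alpha\in[0,1]$, $d_n(\alpha)$ is nonincreasing in $n$.*

**Assumption 3.** $0<D_1<\infty$.

### A. Lower and Upper Bounds

**Theorem 1 (Lower Bound).** *Let the noise be size-independent, and let Assumptions 1 and 3 hold.*

*(a) If $B>0$, $0<\Delta\le10^{-4}$, and $\ln N>2D_1(B+1)/(C\Delta)$, then*

$$m(M,B,\Delta)\ge\frac{cB\Delta^{-3/4}}{\ln(1/\Delta)}.$$

*(b) For all $M\ge2$ and $0\le\Delta\le1$,*

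$$m(M,\infty,\Delta)\ge\Big(18\Delta+\frac{108D_1}{CM^2}\Big)^{-1/2}.$$

**Theorem 2 (Upper Bound).** *Let Assumptions 1–3 hold.*

*(a) If $B\ge1$, $0<\Delta\le10^{-4}$, and $\ln N\ge KB/\Delta$, then*

$$m(M,B,\Delta)\le KB\Delta^{-3/4}.$$

*(b) For all $M\ge2$ and $0\le\Delta\le1$,*

$$m(M,\infty,\Delta)\le K\min\{\Delta^{-3/4},M^{3/2}\}\ln M.$$

*In both parts the family can be chosen independently of the noise.*

Theorem 1(a) rests on the following statement, which involves no channel.

**Theorem 3 (Plank Theorem for Set Systems).** *Let $\mathcal A$ be any family of $m$ subsets of a finite set $\Omega$, and let $T$ be a positive odd integer. There is a distribution $\rho$ on $\Omega$ with*

$$D(\rho\|u)\le\frac{m(4+\ln T)}{T^{3/2}}\qquad\text{and}\qquad|\beta_a|\ge\frac1{28T}\quad\text{for all }a\in\mathcal A.$$

One nat thus suffices to unbalance all $m$ sets by order $(m\ln m)^{-2/3}$, whereas Ball's theorem gives order $1/m$. Scans show that the exponent $2/3$ cannot be improved.

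**Example 1.** Take Bernoulli noise with a fixed crossover probability in $(0,\frac12)$, or Gaussian noise with a fixed variance. All assumptions hold. For $B\ge1$ and $0<\Delta\le10^{-4}$, and for all sufficiently large $M$,

$$\frac{cB\Delta^{-3/4}}{\ln(1/\Delta)}\le m(M,B,\Delta)\le KB\Delta^{-3/4}.$$

### B. Inspection Constraints and Computational Complexity

Table I compares Theorem 2(b) with the two families for which [1] proves the exact guarantee.

TABLE I
Size of $(\infty,0)$-Sufficient Families

| Family | Number of regions |
|---|---|
| all subsets [1] | $2^{M^2}$ |
| thresholds [1] | $2M^2$ |
| scans and hashed intervals | $O(M^{3/2}\ln M)$ |
| any family, size-independent noise | $\Omega(M)$ |

**Corollary 1.** *Under Assumptions 1–3, let a policy maximize the EJS divergence over the family of Theorem 2(b) with $\Delta=0$, together with the currently most likely segment. At every belief the selected region satisfies*

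$$EJS(\rho,a)\ge\max\{C,\ \rho_{\max}D_1\}.$$

These are the drift conditions (11) of [1], with the same constants. Bounds derived from them, including (7) of [1], therefore carry over with $O(M^{3/2}\ln M)$ candidates per step.

**Remark 2.** The two usual arguments for the exact guarantee cannot go below order $M^2$ regions.

- The argument of [1] finds a region with $|\beta_a|\le\rho_{\max}$. By (6) below, doing so for every belief requires $N/3$ regions.
- Averaging requires a fixed distribution $\lambda$ on $\mathcal A$ that separates each pair of segments with probability at least $\frac12$. The $N$ unit vectors $(\sqrt{\lambda_a}\chi_a(i))_{a\in\mathcal A}$ then have nonpositive inner products, so $|\mathcal A|\ge N/2$ by Rankin's bound [9].

## V. Discussion and Future Work

For symmetric, size-independent noise at high resolution, we determined up to one logarithm how many regions keep the per-step guarantee on beliefs of bounded divergence. We did not determine $m(M,\infty,0)$, which lies between orders $M$ and $M^{3/2}\ln M$. The obstacle is that the belief of Theorem 3 may put too much mass on single segments, and the EJS divergence rewards such mass. A version of that theorem controlling $\|\rho\|_2$ is the natural next step.

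The lower bounds concern the worst belief in a single step. They do not bound the expected total cost, whose leading term needs only $\Delta\to0$. The constructions have very large constants, and their regions need not be contiguous.

## Appendix

### A. EJS Divergence and Imbalance

Put $\varphi(t)=t^2/(1-t)$ and $S=\sum_i\varphi(\rho_i)$.

**Lemma 1.** *Under Assumption 1, a region $a$ of size $n\ge1$ and imbalance $\beta$ satisfies*

$$EJS(\rho,a)\ge C_n\big(1-2[\beta^2-(1-|\beta|)S]^+\big),\tag{1}$$

$$EJS(\rho,a)\le C_n(1-\beta^2/2)+2D_n\rho_{\max}.\tag{2}$$

*Proof:* Let $\eta_i=(1+\chi_a(i)\beta)/2$ be the mass on the same side of $a$ as $i$, and let $\alpha_i=(\eta_i-\rho_i)/(1-\rho_i)$. As observed in [1], Assumption 1 gives

$$EJS(\rho,a)=\sum_i\rho_id_n(\alpha_i).$$

Regard $X=(f_n-\bar f_n)/(f_n+\bar f_n)$ as a random variable under the density $(f_n+\bar f_n)/2$. It is symmetric and lies in $[-1,1]$. For $|t|\le1$, set

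$$G(t)=\mathbb E[(1+tX)\ln(1+tX)]=\sum_{k\ge1}\frac{t^{2k}\,\mathbb EX^{2k}}{2k(2k-1)}.$$

Then $C_n=G(1)$. With $\nu=\mathbb EX^2$, the series gives $\nu/2\le C_n\le\nu$ and $G(\beta)\ge\beta^2\nu/2\ge\beta^2C_n/2$.

Since $\ln(1+t)\le t$,

$$d_n(\alpha)=C_n-\mathbb E[(1+X)\ln(1+(2\alpha-1)X)]\ge C_n-(2\alpha-1)\nu.$$

Using $\rho_i/(1-\rho_i)=\rho_i+\varphi(\rho_i)$, we also have

$$\sum_i\rho_i(2\alpha_i-1)=\sum_i\frac{\rho_i(\chi_a(i)\beta-\rho_i)}{1-\rho_i}\le\beta^2+|\beta|S-S.$$

Together with $\nu\le2C_n$, these prove (1).

For (2), consider the segments with $\rho_i>0$. We have $\eta_i-\rho_i\le\alpha_i\le\eta_i$. Convexity of $d_n$ on $[0,\eta_i]$ gives

$$d_n(\alpha_i)\le d_n(\eta_i)+D_n\rho_i/\eta_i.$$

Each side of $a$ contributes at most $1$ to $\sum_i\rho_i/\eta_i$, so $\sum_i\rho_i^2/\eta_i\le2\rho_{\max}$. Finally, symmetry of $X$ gives $\sum_i\rho_id_n(\eta_i)=G(1)-G(\beta)\le C_n(1-\beta^2/2)$. ∎

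### B. Lower Bounds

*Proof of Theorem 3:* Let $P$ be the law of independent uniform points $\omega_1,\dots,\omega_T\in\Omega$, and put $h_a=\sum_j\chi_a(\omega_j)$. Each $h_a$ is odd, so $|h_a|\ge1$. We will reweight $P$ so that every $h_a$ has mean bounded away from zero.

**Step 1: an inverse moment.** Let $y$ be odd with $|y|\le T/2$, and put $k=(T+y)/2$. Whatever the size of $a$, Stirling's bound gives

$$P(h_a=y)\le\binom Tk\Big(\frac kT\Big)^k\Big(1-\frac kT\Big)^{T-k}\le\sqrt{\frac{T}{2\pi k(T-k)}}\le\frac1{\sqrt T}.$$

The sum of $1/|y|$ over these $y$ is at most $2+\ln T$. The remaining values contribute at most $2/T$ to $\mathbb E_P|h_a|^{-1}$. Hence

$$\mathbb E_P\frac1{|h_a|}\le\kappa:=\frac{4+\ln T}{\sqrt T}.\tag{3}$$

**Step 2: a nonnegative potential.** For $w\in[0,1]$ and $|y|\ge1$, define

$$b_w(y)=\min\{w^2y^2,|y|\},\qquad\psi_w(y)=\frac1{|y|}-w-w^2y+2w\,b_w(y).$$

We claim that $\psi_w(y)\ge0$. If $w^2|y|\le1$, put $t=w|y|$. Then

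$$|y|\psi_w(y)\ge1-t-t^2+2t^3=1-t(1-t)(1+2t)\ge\tfrac14.$$

If $w^2|y|>1$, then $\psi_w(y)\ge2w|y|-w-w^2|y|\ge0$.

**Step 3: the belief.** Choose signs $\sigma_a\in\{\pm1\}$ and scales $w_a\in[0,1]$ to maximize

$$Z=\mathbb E_P\exp\Big(-\sum_a\psi_{w_a}(\sigma_ah_a)\Big).$$

A maximizer exists by compactness. Comparing with the choice $w_a=0$ for all $a$, Jensen's inequality and (3) give $Z\ge e^{-m\kappa}$.

Define $Q$ by

$$\frac{dQ}{dP}=\frac1Z\exp\Big(-\sum_a\psi_{w_a}(\sigma_ah_a)\Big).$$

By Step 2, $dQ/dP\le e^{m\kappa}$. The law $Q$ is exchangeable; let $\rho$ be its one-point marginal. Since $P$ is a product measure,

$$T\,D(\rho\|u)\le D(Q\|P)\le m\kappa.$$

This is the asserted divergence bound. Moreover, $\beta_a=\mathbb E_Qh_a/T$.

**Step 4: the imbalance.** Fix $a$, and write $V=\sigma_ah_a$ and $w=w_a$. It remains to show that $\mathbb E_QV\ge1/28$.

Replacing $w$ by $w'$ multiplies $Z$ by $\mathbb E_Q\exp(\psi_w(V)-\psi_{w'}(V))$. Maximality and Jensen's inequality give

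$$\mathbb E_Q\psi_{w'}(V)\ge\mathbb E_Q\psi_w(V)\qquad\text{for all }w'\in[0,1].\tag{4}$$

Since $|V|\le T$, we have $\psi_{w'}(V)-\psi_0(V)=-w'+O(w'^2)$ uniformly as $w'\downarrow0$. Thus (4) forces $w>0$.

Reversing $\sigma_a$ multiplies $Z$ by $\mathbb E_Qe^{-2w^2V}$, which is therefore at most $1$. For every real $t$,

$$e^{-2t}\ge1-2t+\min\{t^2,|t|\}.$$

For $t\le0$ this follows from Taylor's formula. For $0\le t\le1$ it follows from $e^{-t}\ge1-t$. For $t\ge1$ the right side is nonpositive. Substituting $t=w^2V$, taking expectations and dividing by $w^2$ yields

$$2\,\mathbb E_QV\ge\mathbb E_Qb_w(V)\ge0.\tag{5}$$

If $w>\frac12$, then $b_w(V)\ge\frac14$, because $|V|\ge1$. If $w\le\frac12$, apply (4) with $w'=2w$. Using $b_{2w}\le4b_w$ and $\mathbb E_QV\ge0$,

$$0\le-w-3w^2\,\mathbb E_QV+4w\,\mathbb E_Qb_{2w}(V)-2w\,\mathbb E_Qb_w(V)\le-w+14w\,\mathbb E_Qb_w(V).$$

In both cases $\mathbb E_Qb_w(V)\ge1/14$, and (5) completes the proof. ∎

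*Proof of Theorem 1:* (a) Let $T$ be the largest odd integer not exceeding $1/(56\sqrt\Delta)$. It exists because $\Delta\le10^{-4}$, and $T\ge1/(168\sqrt\Delta)$.

Suppose that $|\mathcal A|\le BT^{3/2}/(4+\ln T)$. Theorem 3 gives $\rho$ with $D(\rho\|u)\le B$ and $\beta_a^2\ge4\Delta$ for all $a\in\mathcal A$. Applying data processing to the most likely segment gives

$$B\ge\rho_{\max}\ln N-\ln2.$$

The hypothesis on $N$ now implies $2D_1\rho_{\max}<C\Delta$. In particular $\rho_{\max}<1$, as $C\le D_1$. By (2), every region of $\mathcal A$ has

$$EJS(\rho,a)<C(1-2\Delta)+C\Delta=(1-\Delta)C.$$

Hence $m(M,B,\Delta)>BT^{3/2}/(4+\ln T)$, which proves (a).

(b) We use Ball's theorem [7]. Given norm-one functionals $\phi_1,\dots,\phi_m$ on a finite-dimensional normed space and reals $t_1,\dots,t_m$, some $y$ in the unit ball satisfies $|\phi_k(y)-t_k|\ge1/m$ for all $k$.

Let $m=|\mathcal A|$. Apply the theorem in $\ell_\infty^N$ with $\phi_a(y)=\langle\chi_a,y\rangle/N$ and $t_a=-2\phi_a(\mathbf 1)$. Then $x=2\cdot\mathbf 1+y$ lies in $[1,3]^N$, and $|\langle\chi_a,x\rangle|\ge N/m$ for all $a$. The belief $\rho=x/\|x\|_1$ satisfies

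$$\rho_{\max}\le\frac3N,\qquad|\beta_a|\ge\frac1{3m},\qquad\frac{|\beta_a|}{\rho_{\max}}\ge\frac N{3m}.\tag{6}$$

By (2), sufficiency requires $1/(18m^2)\le\Delta+6D_1/(CN)$. ∎

### C. Upper Bounds

In every family below, replace each region larger than $N/2$ by its complement, and discard empty regions. This preserves $|\beta_a|$, and Assumption 2 gives $C_{|a|}\ge C$. By (1), it then suffices to find a region with $|\beta_a|<1$ and

$$2\beta_a^2\le\Delta\qquad\text{or}\qquad\varphi(|\beta_a|)\le S.\tag{7}$$

Fix $s$ and $r=s^2$ as in Definition 2. Call a label $k$ *central* if $r/2-s<k\le r/2+s$. Let

$$E_-=\{k\le r/2-s\},\qquad E_+=\{k>r/2+s\}.$$

Each of these sets contains a fraction $\frac12-\frac1s$ of the labels. Define $2s+2$ *tests* on $\{1,\dots,r\}$ by

$$g_k=\mathbf 1_{\{k\}}-\frac2r\quad(k\text{ central}),\qquad g_\pm=\frac4s\Big(\mathbf 1_{E_\pm}-\frac12+\frac1s\Big)-\frac2r.$$

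**Lemma 2.** *Every test $g$ satisfies $\frac1r\sum_ke^{g(k)}\le1$ and $g\le\mathbf 1_{\rm central}+4/s$. If the scan of $\ell$ fails at $\rho$, then $\sum_i\rho_ig(\ell(i))>2/r$ for some test $g$.*

*Proof:* For $g_k$, the exponential average is $e^{-2/r}(1+(e-1)/r)\le1$. For $g_\pm$, the bound follows from Hoeffding's lemma, since $(4/s)^2/8=2/r$. The pointwise bound is immediate.

If the labels in $E_-$ or in $E_+$ carry mass above $\frac12$, the corresponding test has mean above $4/s^2-2/r=2/r$. Otherwise, two consecutive regions of the scan have imbalances $\beta\le0\le\beta'$. Their difference $\beta'-\beta$ is twice the mass of one central label $k$. Failure makes that mass exceed $4/r$, so $g_k$ has mean above $2/r$. ∎

Consequently, if the scans of $\ell_1,\dots,\ell_J$ all fail at $\rho$, there are tests $g^{(1)},\dots,g^{(J)}$ such that

$$F(i):=\sum_{j=1}^Jg^{(j)}(\ell_j(i))\qquad\text{satisfies}\qquad\sum_i\rho_iF(i)>\frac{2J}r.\tag{8}$$

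*Proof of Theorem 2(a):* Let $s$ be the least even integer with $s^4\ge32/\Delta$, and let $J=\lceil Br\rceil$. For large enough $K$, the hypothesis gives $N\ge r^J$.

Assign the $r^J$ label vectors to the segments as evenly as possible. Each vector is used at most $2N/r^J$ times. By Lemma 2, every $F$ of the form (8) has $\mathbb E_ue^F\le2$. The Donsker–Varadhan inequality then gives

$$\sum_i\rho_iF(i)\le D(\rho\|u)+\ln2\le B+\ln2<\frac{2J}r.$$

So some scan does not fail, and it contains a region with $2\beta_a^2\le32/s^4\le\Delta$. The family has at most $J(2s+1)=O(B\Delta^{-3/4})$ regions. ∎

To cover all beliefs, we use random labelings and a union bound over the tests, in the manner of the existence proof for randomness extractors [10].

**Lemma 3.** *Let $s\ge2^{18}$ be even, and let $J=\lceil r\ln N\rceil$. There are $J$ scans such that, at every belief with $\|\rho\|_2\le32/r$, at least one does not fail.*

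*Proof:* Choose all labels independently and uniformly. Fix one of the $(2s+2)^J$ sequences of tests, and put $Y_i=[F(i)-\ln N]^+$. The $Y_i$ are independent, and

$$\mathbb Ee^{Y_i}\le1+\mathbb Ee^{F(i)}/N\le1+1/N.$$

Thus $\mathbb E\exp(\sum_iY_i)\le e$. By Markov's inequality and a union bound, with probability at least $1-1/e$ every sequence of tests satisfies

$$\sum_iY_i\le J\ln(2s+2)+2\le2J\ln s.\tag{9}$$

Let $c_i$ count the indices $j$ for which $\ell_j(i)$ is central. It is binomial with parameters $J$ and $2/s$, so $\mathbb Ee^{c_i}\le e^{4J/s}$. With probability at least $1-1/e$, all segments satisfy

$$c_i\le4J/s+\ln N+1.$$

Fix labelings for which both events hold.

By Lemma 2, $F(i)\le c_i+4J/s$. Since $J\ge s$, this gives $Y_i\le8J/s+1\le9J/s$. Combining this with (9),

$$\|Y\|_2^2\le\frac{18J^2\ln s}{s}\le\Big(\frac J{32}\Big)^2.$$

For $\|\rho\|_2\le32/r$ and any sequence of tests, it follows that

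$$\sum_i\rho_iF(i)\le\ln N+\|\rho\|_2\|Y\|_2\le\frac Jr+\frac Jr.$$

This excludes (8). ∎

**Lemma 4.** *For each $\delta\in(0,1)$ there is a family of $O_\delta(\ln N)$ regions such that every belief with $\rho_{\max}\ge\delta$ has a region with $|\beta_a|<1$ and $\varphi(|\beta_a|)\le S$.*

*Proof:* Put $\gamma=\delta^4/225$, $q=\lceil2/\gamma\rceil$, and $J=\lceil4\gamma^{-2}\ln N\rceil$. Choose $J$ independent uniform labelings into $\mathbb Z_q$. By Hoeffding's inequality, a given pair of segments shares a label in more than $\gamma J$ of them with probability at most $N^{-2}$. Fix labelings for which no pair does, and take all their hashed intervals.

For a given labeling, let $e_i$ be the total mass of the *other* segments sharing the label of $i$. The average of $e_i$ over the $J$ labelings is at most $\gamma(1-\rho_i)$. Hence one labeling satisfies

$$\sum_i\frac{\rho_ie_i}{1-\rho_i}\le\gamma.\tag{10}$$

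Let segment $1$ be the most likely. By (10), $e_1\le\gamma(1-\rho_1)/\delta\le(1-\rho_1)/2$.

If the label class of segment $1$ has mass at least $\frac12$, its imbalance satisfies

$$0\le\beta=2(\rho_1+e_1)-1\le\rho_1.$$

Then $\varphi(\beta)\le\varphi(\rho_1)\le S$, as required.

Otherwise, grow a cyclic interval from that class, one label at a time. Its mass first reaches $\frac12$ when another class, of mass $p$, is added. One of the two intervals involved has $|\beta|\le p$.

Let segment $2$ be the most likely in the added class, so that $\rho_2\le\frac12$. Every $i$ in that class has $e_i\ge p-\rho_2$, and (10) gives $p(p-\rho_2)\le\gamma$. Therefore

$$p\le\rho_2+\sqrt\gamma=\rho_2+\delta^2/15\le\tfrac34.$$

Since $0\le\varphi'\le15$ on $[0,\frac34]$,

$$\varphi(|\beta|)\le\varphi(\rho_2)+\delta^2\le\varphi(\rho_2)+\varphi(\rho_1)\le S.\qquad∎$$

*Proof of Theorem 2(b):* Put $s_0=2^{18}$ and $\varepsilon=\max\{\sqrt{\Delta/2},\,1/(2M)\}$. Let $s_1$ be the least power of two with $s_1\ge s_0$ and $4/s_1^2\le\varepsilon$.

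Take the scans of Lemma 3 for every power of two $s\in[s_0,s_1]$. Add the family of Lemma 4 with $\delta=(32/s_0^2)^2$. The total size is

$$O(s_1^3\ln N)=O(\varepsilon^{-3/2}\ln N)=O\big(\min\{\Delta^{-3/4},M^{3/2}\}\ln M\big).$$

Fix a belief. If $\|\rho\|_2>32/s_0^2$, then $\rho_{\max}\ge\|\rho\|_2^2>\delta$, and Lemma 4 gives (7). Otherwise, take the largest power of two $s\in[s_0,s_1]$ with $\|\rho\|_2\le32/s^2$. Lemma 3 supplies a region with $|\beta|\le4/s^2$.

- If $s<s_1$, maximality gives $\|\rho\|_2>8/s^2$, so $|\beta|\le\|\rho\|_2/2$.
- If $s=s_1$, then $|\beta|\le\varepsilon$. So either $2\beta^2\le\Delta$, or $|\beta|\le1/(2M)\le\|\rho\|_2/2$.

Whenever $|\beta|\le\|\rho\|_2/2$, we have $|\beta|\le\frac12$ and $\varphi(|\beta|)\le2\beta^2\le\|\rho\|_2^2/2\le S$. Thus (7) holds in every case. ∎

*Proof of Corollary 1:* The bound $C$ is Theorem 2(b). When the most likely segment is inspected alone, its own term in the EJS divergence equals $\rho_{\max}D_1$, and the other terms are nonnegative. ∎
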